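# LIMITS OF FIXED SCORE SCALING BEYOND FINITE GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubling the score in the probability-flow ordinary differential equation returns the posterior mean when the source is Gaussian. Recent work shows that no constant multiplier does so for a nontrivial finite Gaussian mixture. We remove the finite-mixture assumption. On the real line, we prove that score doubling recovers the posterior mean at even one noise level only if the source is Gaussian, with no assumption on densities, moments, or tails. In any dimension, a non-Gaussian source admits such recovery at most at isolated noise levels. For non-Gaussian sources that have a Gaussian convolution factor and satisfy a tail condition, we prove a positive lower bound on excess mean-squared error over all real multipliers, outside these isolated levels. No level is excluded for scalar sources, or for mixtures with finitely many covariances and arbitrary bounded laws of means. At small noise variance $\tau$, we obtain a lower bound of order $\tau^4$ whose constant is exact for these mixtures.

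## 1 Introduction

Multiplying the score of a diffusion model by a constant $\lambda$ trades perceptual quality against distortion. For a Gaussian source, $\lambda=2$ makes the probability-flow ordinary differential equation (ODE) end at the posterior mean, which minimizes mean-squared error (MSE) (Wang et al., 2026).

Anonymous (2026, Theorem 1) proved that every nontrivial finite Gaussian mixture model (GMM) has excess MSE bounded away from zero over $\lambda\in\mathbb R$. That proof compares the two leading components far along a ray. It does not apply to a continuum of components, such as a uniform law blurred by Gaussian noise, or to sources that are not mixtures.

We treat these sources by following the posterior along the flow. Our contributions are:

- We extend the lower bound over all multipliers to nonparametric classes of sources, which contain every nontrivial finite GMM (Theorem 1).
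- We prove that recovery by score doubling characterizes the Gaussians among all probability measures on $\mathbb R$ (Theorem 2).
- We bound the error of the best multiplier at small noise by an explicit functional of the source (Theorem 3). This is new for finite GMMs as well.

## 2 Related work

### 2.1 Diffusion and the posterior mean

Let $X_0\sim\mu$ on $\mathbb R^d$, and let $Y_t=X_0+\sqrt t\,\xi$ with independent $\xi\sim\mathcal N(0,I)$. Write $p_t$ for the density of $Y_t$, $\varphi_t=\log p_t$, and $s_t=\nabla\varphi_t$. Tweedie's identity (Efron, 2011) reads

$$m_t(y):=\mathbb E[X_0\mid Y_t=y]=y+ts_t(y).\tag{1}$$

Variance-preserving diffusion with signal power $\bar\alpha$ takes this form after dividing the state by $\sqrt{\bar\alpha}$ and setting $t=(1-\bar\alpha)/\bar\alpha$. The change preserves multipliers and endpoints (Anonymous, 2026, Appendix C.2).

### 2.2 Fixed score scaling

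At observation variance $\tau>0$, the scaled probability-flow ODE (Song et al., 2021; Wang et al., 2026) is

$$\dot y_t=-\tfrac\lambda2 s_t(y_t),\qquad y_\tau=y,\qquad T_\lambda(y):=\lim_{t\downarrow0}y_t.\tag{2}$$

When the limit exists, its excess MSE is

$$G_\tau(\lambda):=\mathbb E\,|T_\lambda(Y_\tau)-m_\tau(Y_\tau)|^2\in[0,\infty].\tag{3}$$

The choice $\lambda=2$ was motivated by the mean propagation of Xue et al. (2024). It is also the high-density ODE of Karczewski et al. (2025). They compute the log-density along this flow and show that it differs from their mode-tracking ODE by a term involving $\nabla\Delta\varphi_t$.

### 2.3 Gaussian mixtures and smoothed sources

We call $\mu$ *smoothed* if $\mu=\rho*\mathcal N(0,\sigma^2I)$ for some probability measure $\rho$ and some $\sigma>0$. Such sources arise whenever a sampler stops at a positive noise level. Our tail condition is

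$$\liminf_{|x|\to\infty}|x|^{-1}\log p_0(x)=-\infty.\tag{4}$$

It holds if $\mathbb Ee^{\theta\cdot X_0}<\infty$ for an unbounded set of $\theta$, so one light tail suffices.

A *bounded-mean mixture* is a probability measure

$$\mu=\sum_{k=1}^K\rho_k*\mathcal N(0,\Sigma_k),\tag{5}$$

where the $\Sigma_k\succ0$ are distinct and the $\rho_k$ are nonzero finite measures with compact support. It is smoothed and satisfies (4). Finite GMMs are the case of finitely supported $\rho_k$. The nontrivial ones are non-Gaussian by identifiability (Yakowitz & Spragins, 1968).

### 2.4 Saddlepoint approximation

The scalar proof uses the saddlepoint approximation of Daniels (1954), whose exactness was studied by Daniels (1980). We express it through the variance function of an exponential family (Morris, 1982). We then vary a Gaussian tilt, as in stochastic localization (Eldan, 2013).

## 3 Posterior-mean error for general sources

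We first give the bound over all multipliers (Section 3.1), then the result for arbitrary sources (Section 3.2) and the small-noise rate (Section 3.3). Gaussian laws may be degenerate throughout.

### 3.1 A lower bound for smoothed sources

**Theorem 1 (Lower bound over all multipliers).** *Let $\mu$ be a non-Gaussian smoothed source on $\mathbb R^d$ satisfying (4). Then*

$$\inf_{\lambda\in\mathbb R}G_\tau(\lambda)>0$$

*for every $\tau>0$ outside an exceptional set with finitely many points in each bounded interval. The exceptional set is empty in both of the following cases:*

*(a) $d=1$, or more generally $X_0$ has, in some orthonormal basis, a non-Gaussian coordinate independent of the others;*

*(b) $\mu$ is a bounded-mean mixture.*

Case (b) with finitely supported $\rho_k$ is Theorem 1 of Anonymous (2026). An energy identity for the moving posterior shows that the infimum can vanish only if $T_2=m_\tau$ (Section B.3). This equality is then addressed by Theorem 2 and, for mixtures, in Section B.5.

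### 3.2 Score doubling for arbitrary sources

**Theorem 2 (Recovery by score doubling).** *Let $\mu$ be any non-Gaussian Borel probability measure on $\mathbb R^d$. Let $\mathcal E(\mu)$ be the set of $\tau>0$ for which $T_2(y)$ exists and equals $m_\tau(y)$ for almost every $y$. If $d=1$, then $\mathcal E(\mu)$ is empty. For every $d$, it has no accumulation point in $(0,\infty)$.*

Since Gaussian sources have $T_2=m_\tau$, this is a complete characterization on the line. It covers discrete, singular, and heavy-tailed sources.

The proof shows that recovery forces the source to dominate a saddlepoint density. This makes an integral of squared posterior variances convex in the posterior mean. That integral stays bounded along sequences approaching both ends of the support, which forces the posterior variance to be constant. Details are in Section B.2.

### 3.3 The error at small noise

**Theorem 3 (Small-noise rate).** *For every non-Gaussian smoothed source on $\mathbb R^d$, with no tail condition,*

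$$\liminf_{\tau\downarrow0}\ \tau^{-4}\inf_{\lambda\in\mathbb R}G_\tau(\lambda)\ \ge\ \frac1{16}\inf_{c\in\mathbb R}\mathbb E\,|\nabla\Delta\varphi_0(X_0)-c\,s_0(X_0)|^2\ >\ 0.$$

*For non-Gaussian bounded-mean mixtures, the limit exists, is finite, and equals the middle expression.*

To leading order, tuning $\lambda$ removes only the part of $\nabla\Delta\varphi_0$ that is a constant multiple of the score. The proof is in Section B.4.

## 4 Conclusion

The failure of fixed score scaling does not depend on having finitely many mixture components. Score doubling fails for every non-Gaussian scalar source, and in higher dimensions at all but isolated noise levels. For smoothed sources satisfying (4), no other multiplier closes the gap.

## 5 Future Work and Limitations

We have not shown that $\mathcal E(\mu)$ is empty for every non-Gaussian source when $d\ge2$, and we know no example where it is nonempty. For smoothed sources violating (4), the bound over all multipliers is proved only at small noise. For sources that are not smoothed, we treat only $\lambda=2$.

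## A Notation

We write $\kappa=\lambda/2-1$, $J_t=\det(\partial y_t/\partial y)$, and $m=m_\tau$ when $\tau$ is fixed. A dot denotes the time derivative along a trajectory, and integrands in time are evaluated along it. Constants $c,C$ in estimates are positive and may change from line to line. Other symbols are local to their subsection.

## B Proofs

### B.1 Flow identities

**Lemma 4 (Existence and evolution).** *For any source, the flow (2) between two positive times is a diffeomorphism of $\mathbb R^d$ that depends continuously on $\lambda$. For a smoothed source this includes time zero. Moreover,*

$$\log J_t=\frac\lambda2\int_t^\tau\Delta\varphi_r\,dr,\tag{6}$$

$$\varphi_t(y_t)=\varphi_\tau(y)-\frac12\int_t^\tau\Delta\varphi_r\,dr+\frac{\lambda-1}2\int_t^\tau|s_r|^2dr,\tag{7}$$

$$\frac d{dt}m_t(y_t)=\frac t2\nabla\Delta\varphi_t-\kappa\,(I+tD^2\varphi_t)s_t.\tag{8}$$

*Proof.* The score is smooth. As in Polyanskiy & Wu (2016), Jensen's inequality gives linear growth, locally uniformly in $t>0$:

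$$\frac t2|s_t(y)|^2\le\mathbb E\Big[\frac{|X_0-y|^2}{2t}\Bigm|Y_t=y\Big]\le-\log\int e^{-|x-y|^2/(2t)}\mu(dx)\le C(1+|y|^2).$$

For a smoothed source, apply this to $\rho$ at variance $\sigma^2+t$. Standard ODE theory gives the first assertions. Equation (6) is Liouville's formula (see Chen et al., 2018). Equations (7) and (8) follow from (1), the chain rule, and $\partial_t\varphi=\frac12\Delta\varphi+\frac12|s|^2$. □

**Lemma 5 (Constant Laplacian).** *If $\Delta\varphi_t$ is constant for some $t>0$, or for $t=0$ with $\mu$ smoothed, then $\mu$ is Gaussian.*

*Proof.* The Hessian is bounded below by $-I/t$, respectively $-I/\sigma^2$. Its trace is constant, so it is bounded. Its entries are harmonic and hence constant. Thus $p_t$ is Gaussian, and dividing characteristic functions shows that $\mu$ is Gaussian. □

### B.2 Arbitrary sources

In Lemmas 6–8, $d=1$, $\lambda=2$, $\mu$ is not a point mass, and $y_t\to m(y)$ for almost every $y$. Let $\Omega$ be the interior of the convex hull of the support. Then $m:\mathbb R\to\Omega$ is an increasing diffeomorphism. Since $y\mapsto y_t$ is increasing, the convergence holds everywhere and is locally uniform.

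For $u>0$ and $x\in\Omega$, put

$$L(u,x)=\min_{\eta\in\mathbb R}\ \log\int e^{\eta(z-x)-u(z-x)^2/2}\mu(dz).$$

At the minimizer, the normalized tilted measure has mean $x$. Let $V(u,x)>0$ be its variance, and define the saddlepoint density

$$S_u(x)=e^{L(u,x)}\big/\sqrt{2\pi V(u,x)}.$$

These functions are smooth. At $u_0=1/\tau$ and $x=m(y)$, the tilted measure is the posterior, whose variance is $\tau m'(y)$. Hence

$$S_{u_0}(m(y))^2\,m'(y)=p_\tau(y)^2e^{(y-m(y))^2/\tau}.\tag{9}$$

Let $f$ be the density of the absolutely continuous part of $\mu$, and let $M(x)=e+\sup_{r>0}\mu[x-r,x+r]/r$. Let $\mu_{u,x}$ be the image of $\sqrt u\,\mu$ under $z\mapsto\sqrt u(z-x)$, so that $\mu_{u,x}[-r,r]\le M(x)r$. By Lebesgue differentiation, for almost every $x$ we have $M(x)<\infty$ and $\mu_{u,x}\to f(x)\,d\zeta$ vaguely as $u\to\infty$. At such points,

$$N_u(\eta):=\int e^{\eta\zeta-\zeta^2/2}\mu_{u,x}(d\zeta)\longrightarrow\sqrt{2\pi}\,f(x)e^{\eta^2/2}\tag{10}$$

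locally uniformly, with all derivatives. In particular, $p_t(x+\eta\sqrt t)\to f(x)$ as $t\downarrow0$, uniformly for bounded $\eta$.

**Lemma 6 (Saddlepoint lower bound).** *The measure $\mu$ has no atoms, and $f\ge S_{u_0}$ almost everywhere on $\Omega$.*

*Proof.* If $b$ is an atom, dominated convergence gives $m_t(z)=b+o(\sqrt t)$ uniformly for $|z-b|\le\sqrt t$. Then $\zeta_t=(y_t-b)/\sqrt t$ satisfies $t\dot\zeta_t=\zeta_t/2+o(1)$ on $|\zeta_t|\le1$. For small $t$, this interval is invariant as $t$ decreases. A whole interval of trajectories therefore converges to $b$, contradicting the injectivity of $m$.

By (6) and (7),

$$p_t(y_t)^2J_t=p_\tau(y)^2e^{A_t},\qquad A_t=\int_t^\tau\dot y_r^2\,dr\ge\frac{(y-y_t)^2}\tau.\tag{11}$$

To pass to the limit, we need times at which $y_t-m(y)$ is of order $\sqrt t$. Let $\langle\cdot\rangle$ denote the average over $y$ in a compact interval $I$. We have $\int_Ip_t(y_t)J_t\,dy\le1$ and $p_t\le t^{-1/2}$. Taking logarithms in (11) and applying Jensen's inequality gives $\langle A_t\rangle\le C+\frac12\log(1/t)$.

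Set $t_j=4^{-j}\tau$ and $a_j=\langle A_{t_{j+1}}-A_{t_j}\rangle\ge0$. Then $\sum_{j<n}a_j\le Cn$. By Cauchy–Schwarz,

$$t_j^{-1/2}\langle|y_{t_j}-m(y)|\rangle\le\sum_{l\ge0}2^{-l}\sqrt{a_{j+l}}\le\sum_{l\ge0}2^{-l}(1+a_{j+l}).$$

The right side has bounded Cesàro means in $j$, so it is bounded along a subsequence. By Markov's inequality and (10), $p_{t_j}(y_{t_j})\to f(m(y))$ in measure on $I$ along this subsequence. Pass to a further subsequence that converges almost everywhere.

For compact $F\subset I$, the integral $\int_FJ_t$ is the measure of the image of $F$ under the flow. Uniform convergence gives

$$\limsup_j\int_FJ_{t_j}\le|m(F)|=\int_Fm'.$$

By Fatou's lemma, $\liminf_jJ_{t_j}\le m'$ almost everywhere on $I$. Now (11) and (9) give $f(m(y))\ge S_{u_0}(m(y))$ almost everywhere. □

Define $W(x)=\int_{u_0}^\infty V(u,x)^2\,du\in(0,\infty]$. Primes on $V$ and $L$ denote derivatives in $x$.

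**Lemma 7 (Convexity).** *Let $\alpha<x<\beta$ lie in $\Omega$, with $W(\alpha)$ and $W(\beta)$ finite. Put*

$$\omega(z)=\frac{(\min(x,z)-\alpha)(\beta-\max(x,z))}{\beta-\alpha}.$$

*Then*

$$W(x)+2\int_\alpha^\beta\omega(z)\int_{u_0}^\infty V'(u,z)^2\,du\,dz\le\frac{\beta-x}{\beta-\alpha}W(\alpha)+\frac{x-\alpha}{\beta-\alpha}W(\beta).\tag{12}$$

*Proof.* Differentiating at the minimizer gives $\partial_uL=-V/2$ and $L'=-\eta$. The natural parameter $\eta+ux$ has $x$-derivative $1/V$, so $1/V=u-L''$. It follows that

$$\partial_uV=-V^2(1+V''/2),\qquad\partial_u\log S_u=\tfrac14VV''.$$

For $W_U=\int_{u_0}^UV^2du$, this gives

$$W_U''=2\int_{u_0}^U(V')^2du+8\log\frac{S_U}{S_{u_0}}.$$

The integral $\int_\alpha^\beta\omega W_U''$ equals the linear interpolant of $W_U$ at $x$, minus $W_U(x)$. By monotone convergence, it suffices to prove

$$\liminf_{U\to\infty}\int_\alpha^\beta\omega\log\frac{S_U}{S_{u_0}}\ge0.\tag{13}$$

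Let $\eta_U$ minimize the convex function $N_U$. Then

$$UV=\frac{N_U''(\eta_U)}{N_U(\eta_U)},\qquad S_U=\frac{N_U(\eta_U)}{\sqrt{2\pi UV}}.$$

By Lemma 6, $f>0$ almost everywhere on $\Omega$. So (10) gives $\eta_U\to0$ and $S_U\to f\ge S_{u_0}$ almost everywhere.

It remains to find an integrable lower bound for $\log S_U$. For $z\in[\alpha,\beta]$ and large $U$, Lemma 6 gives $\mu_{U,z}\ge c\,d\zeta$ on $[-1,1]$. Hence $N_U(\eta)\ge ce^{|\eta|/2}$. Since $N_U(\eta_U)\le N_U(0)\le CM(z)$, we get $|\eta_U|\le C\log M(z)$. By Jensen's inequality,

$$e^{UV/4}\le\frac1{N_U(\eta_U)}\int e^{\eta_U\zeta-\zeta^2/4}\mu_{U,z}(d\zeta)\le CM(z)e^{2\eta_U^2}.$$

Thus $UV\le C\log^2M(z)$ and $\log S_U(z)\ge-C-\log\log M(z)$. This bound is locally integrable by the weak-type maximal inequality. Fatou's lemma proves (13). □

**Lemma 8 (Behavior at the ends of the support).** *Each end of $\Omega$ is the limit of points $x_j\in\Omega$ with $\sup_jW(x_j)<\infty$. At a finite end, the points can be chosen so that $W(x_j)\to0$.*

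*Proof.* Consider the right end. There are posteriors $\nu_j$ at noise variance $2\tau$, and intervals $I_j$ of bounded length converging to that end, with $\nu_j(I_j)\ge1/2$. At a finite end, this holds because the posterior concentrates there as $y\to\infty$. At an infinite end, $\varphi_{2\tau}$ is bounded above, so $\varphi_{2\tau}''\le1$ along a sequence tending to $+\infty$. Along that sequence, the posterior variances are bounded and the means tend to $+\infty$.

For each $l\ge0$, divide $I_j$ into $2^l$ equal cells. Discard a point if the part of its cell on one side of it has $\nu_j$-mass below $4^{-l}/16$. The total discarded mass is at most $\sum_l2\cdot2^l4^{-l}/16=1/4$. Hence some $x_j\in I_j$ satisfies

$$\min\{\nu_j[x_j-r,x_j],\ \nu_j[x_j,x_j+r]\}\ge c\min(r,1)^2\qquad(r>0).\tag{14}$$

Since there are no atoms, $x_j\in\Omega$.

Let $u\ge u_0$ and $\tilde u=u-u_0/2$. The measure defining $V(u,x_j)$ has density

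$$H^{-1}e^{\eta(z-x_j)-\tilde u(z-x_j)^2/2}$$

with respect to $\nu_j$, for some $\eta$ and normalizer $H$. Its relative entropy, $-\tilde uV/2-\log H$, is nonnegative. Apply (14) with $r=\tilde u^{-1/2}$ on the side where $\eta(z-x_j)\ge0$. This gives $H\ge c\min(1/\tilde u,1)$, and so

$$V(u,x_j)\le C\,u^{-1}\log(2+u).$$

This bound is square integrable on $[u_0,\infty)$ and independent of $j$.

At a finite end and for fixed $u$, the natural parameter tends to $+\infty$ as $x$ approaches the end, so $V(u,x_j)\to0$. Dominated convergence gives $W(x_j)\to0$. The left end is symmetric. □

*Proof of Theorem 2.* Let $d=1$ and $\tau\in\mathcal E(\mu)$. In (12), send $\alpha$ and $\beta$ to the ends of $\Omega$ along the sequences of Lemma 8. If either end is finite, the right side tends to zero, contradicting $W(x)>0$. Hence $\Omega=\mathbb R$. The right side now stays bounded while $\omega\to\infty$ pointwise, so $V'\equiv0$. Then $\tau m'(y)=V(u_0,m(y))$ is constant. By (1) and Lemma 5, $\mu$ is Gaussian, a contradiction.

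For general $d$, suppose that distinct $\tau_k\in\mathcal E(\mu)$ converge to $\tau_*>0$. On almost every trajectory with $\lambda=2$, all the values $m_{\tau_k}(y_{\tau_k})$ equal its endpoint. By (8),

$$\int_{\tau_k}^{\tau_{k+1}}t\,\nabla\Delta\varphi_t\,dt=0.$$

Dividing by $\tau_{k+1}-\tau_k$ and taking the limit gives $\nabla\Delta\varphi_{\tau_*}=0$ almost everywhere, hence everywhere. Lemma 5 again gives a contradiction. □

### B.3 Reduction to score doubling

Let $\mu=\rho*\mathcal N(0,\sigma^2I)$ and $v_t=\sigma^2+t$. At $(t,y)$, the posterior of the mixing variable is

$$\pi_{t,y}(db)\propto e^{-|b-y|^2/(2v_t)}\rho(db).$$

Write $n$ for its mean, $Z=b-n$, and $g=\mathbb E|Z|^2$. Then

$$s_t=\frac{n-y}{v_t},\qquad D^2\varphi_t\succeq-\frac I{v_t},\qquad\Delta\varphi_t=\frac g{v_t^2}-\frac d{v_t}.\tag{15}$$

Evaluate these quantities at $(\tau,y)$, so that $y=n-v_\tau s_\tau$ and $m(y)=n-v_0s_\tau$. Put $\gamma=\frac12(v_0^{-1}-v_\tau^{-1})$. Expanding the squares gives $\pi_{0,m(y)}\propto e^{-\gamma|Z|^2}\pi_{\tau,y}$ and

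$$\varphi_0(m(y))=\varphi_\tau(y)+\frac\tau2|s_\tau(y)|^2+\frac d2\log\frac{v_\tau}{v_0}+\log\mathbb Ee^{-\gamma|Z|^2}.\tag{16}$$

The last term lies in $[-\gamma g,0]$.

**Lemma 9 (Large score with bounded variance).** *Under (4), there are points $y^j$ with $|s_\tau(y^j)|\to\infty$ and $D^2\varphi_\tau(y^j)\preceq I$. In particular, $g$ and $\det Dm$ are bounded above at these points.*

*Proof.* For each $z$, choose a maximizer $y(z)$ of $\varphi_\tau(y)-|y-z|^2/2$, and call the maximum $\psi(z)$. At $y(z)$ we have $s_\tau=y(z)-z$ and $D^2\varphi_\tau\preceq I$.

Suppose that $|y(z)-z|\le L$ for all $z$. Then

$$\psi(z')\ge\psi(z)-L|z-z'|-|z-z'|^2/2.$$

Subdividing a segment gives $\psi(z)\ge\psi(0)-L|z|$. By (15) and Chebyshev's inequality, $\pi_{\tau,y(z)}$ gives mass at least $1/2$ to a ball $B_z$ of fixed radius about $z$. Therefore

$$p_0(z)\ge c\rho(B_z)\ge c'p_\tau(y(z))\ge c'e^{\psi(0)-L|z|},$$

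contradicting (4). □

**Lemma 10 (Large multipliers).** *Suppose that $\tau_k\to\tau\ge0$, $\lambda_k\to+\infty$, and $\lambda_k\tau_k\ge2r>0$. Suppose also that the corresponding endpoint maps $T_k$ converge almost everywhere to $m_\tau$, where $m_0$ is the identity. Then, for all $y$,*

$$\varphi_0(m_\tau(y))\ge\varphi_\tau(y)+\frac{v_\tau}2(1-e^{-2r/v_\tau})|s_\tau(y)|^2.$$

*Proof.* The integral of $\det DT_k$ over $\{|T_k|<R\}$ is the volume of a ball of radius $R$. By Fatou's lemma, $\liminf_k\det DT_k(y)<\infty$ almost everywhere. Fix such a $y$ at which $T_k$ converges to $m_\tau$, and pass to a subsequence with bounded determinant. By (6), the term $-\frac12\int\Delta\varphi$ in (7) is at least $-C/\lambda_k$.

In the time variable $h=\lambda_k(\tau_k-t)/2\in[0,r]$, the trajectories converge uniformly to the solution of $dz/dh=s_\tau(z)$ with $z_0=y$. By (15),

$$|s_\tau(z_h)|^2\ge e^{-2h/v_\tau}|s_\tau(y)|^2.$$

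The last term of (7) has lower limit at least $\int_0^r|s_\tau(z_h)|^2dh$. This proves the inequality almost everywhere, and continuity extends it to all $y$. □

**Proposition 11 (Only score doubling can succeed).** *Let $\mu$ be smoothed and satisfy (4). If $\inf_\lambda G_\tau(\lambda)=0$, then $T_2=m_\tau$.*

*Proof.* **Multipliers at most one.** For $\lambda\le1$, (7) and (15) give

$$\varphi_0(T_\lambda(y))\le\varphi_\tau(y)+\frac d2\log\frac{v_\tau}{v_0}.$$

By (16), $\varphi_0(m(y))$ strictly exceeds this bound at $y=y^j$ for large $j$. By continuity, $|T_\lambda-m|$ has a positive lower bound on a ball about that point, uniformly in $\lambda\le1$. Hence $\inf_{\lambda\le1}G_\tau(\lambda)>0$.

**Multipliers tending to infinity.** Suppose $G_\tau(\lambda_k)\to0$ with $\lambda_k\to+\infty$. A subsequence of the endpoint maps converges to $m$ almost everywhere, so Lemma 10 applies for every $r$. Comparing with (16) gives $\sigma^2|s_\tau|^2\le d\log(v_\tau/v_0)$ everywhere. This contradicts Lemma 9.

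A minimizing sequence therefore has a finite limit point. Fatou's lemma and continuity give $T_\lambda=m$ for some $\lambda>1$.

**A finite multiplier.** Start a trajectory at $y=y^j$, and set $R=|s_\tau(y^j)|\ge1$. Constants below do not depend on $j$. Since $J_0=\det Dm(y^j)\le C$, (6) and (15) yield

$$\int_0^\tau g_t\,dt\le C,\qquad\Big|\int_0^\tau\Delta\varphi_t\,dt\Big|\le C.\tag{17}$$

The time derivative of $\log(d\pi_{t,y_t}/d\rho)$ is

$$Q=\frac{|Z|^2-g}{2v^2}-\frac\kappa v\,s\cdot Z.$$

Thus $\dot n=\mathbb E[ZQ]$ and $\dot g=\mathbb E[|Z|^2Q]$. Multiplying the display by $vQ$ and taking expectations gives

$$v\,\mathbb EQ^2=\frac{\dot g}{2v}-\kappa\,s\cdot\dot n.$$

Put $\ell_t=\varphi_t(y_t)+v_t|s_t(y_t)|^2/2$. Direct differentiation gives $\dot\ell=\frac12\Delta\varphi+s\cdot\dot n$. Integrating by parts, we obtain the energy identity

$$\int_0^\tau v\,\mathbb EQ^2dt=\Big[\frac g{2v}-\kappa\ell\Big]_0^\tau+\int_0^\tau\Big(\frac g{2v^2}+\frac\kappa2\Delta\varphi\Big)dt.\tag{18}$$

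Because $y_0=m(y)$, the posterior at time zero has density at most $e^{\gamma g_\tau}\le C$ relative to the posterior at time $\tau$. Hence $n_0=n_\tau+O(1)$ and $s_0(y_0)=s_\tau(y)+O(1)$. By (16), $\ell_0-\ell_\tau=O(R)$.

Equations (17) and (18) now give $\int_0^\tau\mathbb EQ^2dt\le CR$. Since $|\dot n|^2\le g\,\mathbb EQ^2$, Cauchy–Schwarz yields $\sup_t|n_t-n_\tau|\le C\sqrt R$. Solving $\dot y_t=\frac\lambda{2v_t}(y_t-n_t)$, we find

$$T_\lambda(y)-n_\tau=(v_0/v_\tau)^{\lambda/2}(y-n_\tau)+O(\sqrt R).$$

On the other hand, $m(y)-n_\tau=(v_0/v_\tau)(y-n_\tau)$ and $|y-n_\tau|=v_\tau R$. Letting $j\to\infty$ forces $\lambda=2$. □

### B.4 Small noise

*Proof of Theorem 3.* We may assume that the lower limit is finite. Choose $\tau_k\downarrow0$ and $\lambda_k$ attaining it. Along a subsequence, the endpoint maps converge almost everywhere to the identity.

We claim that $\lambda_k\tau_k\to0$. If $\lambda_k\tau_k\ge2r>0$ along a subsequence, Lemma 10 gives $s_0\equiv0$, which is impossible. If $\lambda_k\tau_k\le-2r$, then (7) and (15) give

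$$\varphi_0(T_{\lambda_k}(y))\le\varphi_{\tau_k}(y)+o(1)-\frac{|\lambda_k|}2\int_0^{\tau_k}|s_t|^2dt.$$

Rescale time as in Lemma 10. In the limit, $\int_0^r|s_0(z_h)|^2dh=0$, where $dz/dh=-s_0(z)$ and $z_0=y$. This again gives $s_0\equiv0$, and the claim follows.

Hence $\sup_t|y_t-y|\to0$ for each $y$. Integrating (8) gives

$$\frac{m_{\tau_k}(y)-T_{\lambda_k}(y)}{\tau_k^2}=\frac14\nabla\Delta\varphi_0(y)+o(1)-\frac{\kappa_k}{\tau_k}\big(s_0(y)+o(1)\big).\tag{19}$$

Fatou's lemma shows that $\kappa_k/\tau_k$ is bounded. Applied again along a subsequence with $4\kappa_k/\tau_k\to c$, it gives the first inequality of the theorem.

Also by Fatou's lemma, the expectation in the theorem is lower semicontinuous in $c$ and tends to infinity with $|c|$. If its infimum were zero, then $\Delta\varphi_0=c\varphi_0+c'$ for some real $c,c'$. Since $\varphi_0\to-\infty$ at infinity and $\Delta\varphi_0\ge-d/\sigma^2$, we have $c\le0$. The maximizers of $\varphi_0(y)-|y-z|^2/2$ satisfy $\Delta\varphi_0\le d$. They form an unbounded set as $z$ varies, because $z=y-s_0(y)$. So $c\ge0$. Then $c=0$, and Lemma 5 makes $\mu$ Gaussian, a contradiction.

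For a bounded-mean mixture, the first three derivatives of $\varphi_t$ grow at most polynomially, and $p_t$ has Gaussian tails, uniformly for $t\le1$. Fix $c\in\mathbb R$ and take $\kappa=c\tau/4$, so that $|y_t|\le C(1+|y|)$. Dominated convergence in (19) gives the matching upper bound. □

### B.5 Bounded-mean mixtures

**Proposition 12 (Failure at every noise level).** *For every non-Gaussian bounded-mean mixture and every $\tau>0$, $T_2\ne m_\tau$.*

*Proof.* Throughout, $\lambda=2$. Steps 1 and 2 adapt the dominant-covariance tails and the monotone exponent of Anonymous (2026, Lemmas 19–21). Steps 3–5 handle an arbitrary law of means.

**Step 1: a cone with one dominant covariance.** Choose a unit vector $e_1$ maximizing $\max_ke_1^\top\Sigma_ke_1$, and retain the indices attaining this maximum. Then $e_1$ is an eigenvector of every retained matrix, with the same eigenvalue. Repeat in $e_1^\perp$ with the retained matrices, and continue until a basis is formed. Exactly one index survives, say $1$, and $\Sigma:=\Sigma_1$ is diagonal in this basis.

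Put $D_k=\Sigma-\Sigma_k$. If $k$ was discarded at stage $j$, then $D_ke_i=0$ for $i<j$ and $(D_k)_{jj}>0$. Hence there is $\epsilon>0$ such that, for each $\epsilon'\in(0,\epsilon)$ and all $k\ne1$,

$$w^\top D_kw\ge c|w|^2\quad\text{on}\quad\mathcal C=\{w:\ w_1>0,\ \epsilon'w_i\le w_{i+1}\le\epsilon w_i\text{ for }i<d\}.$$

The estimates below hold for large $w$ within any fixed distance of $\mathcal C$.

Let $P_t=(\Sigma+tI)^{-1}$. Let $h_t^k$ be the ratio of the $k$th summand of $p_t$ to the first. At $y=(\Sigma+tI)w$,

$$h_t^k=e^{-H_k(t,w)/2+O(|w|)},\qquad H_k(t,w)=w^\top\big(D_k+D_k(\Sigma_k+tI)^{-1}D_k\big)w.\tag{20}$$

The exponent $H_k$ is nonincreasing in $t$ and is at least $w^\top D_kw$.

For the first summand alone, the score is $-P_t(y-n_t)$, where $n_t$ is the posterior mean of the bounded mixing variable. This score is globally Lipschitz. Along its flow, $w_t=P_ty_t$ satisfies $\dot w_t=-P_t^2n_t=O(1)$.

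The full score adds $\nabla\log(1+\sum_{k\ne1}h_t^k)$, which is $O(e^{-c|w|^2})$ on a unit tube about this trajectory. By Grönwall's inequality, the full trajectory stays within $O(e^{-c|w|^2})$ of it. By (1), the two posterior means at time $\tau$ also differ by $O(e^{-c|w|^2})$.

**Step 2: the case where $\rho_1$ is a point mass.** Here $K\ge2$, and the first summand has an affine score. The forms $H_k(\tau,\cdot)$ are distinct, so we can choose $w\in\mathcal C$ at which their values are distinct. Let $l\ne1$ give the smallest value $H>0$. Choose $H'>H$ below $2H$ and below all the other values.

Start at $y=R(\Sigma+\tau I)w$, so that $y_t=R(\Sigma+tI)w+O(1)$. Each $h_t^k$ is a mixture of exponentials of quadratics. These quadratics have bounded Hessians, and their gradients at $y_t$ are $-Ra_k(t)+O(1)$, where $a_k(t)=(\Sigma_k+tI)^{-1}D_kw$. Therefore, uniformly on $[0,\tau]$,

$$\nabla\Delta\varphi_t(y_t)=h_t^l\big(-R^3|a_l|^2a_l+O(R^2)\big)+O(e^{-R^2H'/2}).$$

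We have $D_lw\cdot a_l(t)\ge c$ on $[0,\tau]$. Also, $h_t^l\ge e^{-R^2H/2-CR}$ on $[\tau-1/R,\tau]$. Integrating (8) shows that $D_lw\cdot(m(y)-T_2(y))<0$ for large $R$.

**Step 3: an equation for the posterior spread.** From now on, $\rho_1$ is not a point mass. Assume for contradiction that $T_2=m$. Under the probability measure

$$\pi^w(db)\propto e^{b\cdot w-b^\top P_\tau b/2}\rho_1(db),$$

let $n(w)$ be the mean, and put $Z=b-n(w)$, $g=\mathbb E|Z|^2$, and $q=\mathbb E|Z|^3$. Compact support gives $g^{3/2}\le q\le Cg$. Comparison with $\pi^0$ gives $g\ge ce^{-C|w|}$.

Along the flow of the first summand with $w_\tau=w$, the posterior satisfies

$$\pi_t\propto\exp\Big(-\frac12\int_t^\tau|P_r(b-n_r)|^2dr\Big)\pi^w,\qquad\dot n_t=\frac12\mathbb E_{\pi_t}\big[(b-n_t)|P_t(b-n_t)|^2\big].$$

The density $d\pi_t/d\pi^w$ is uniformly bounded. So $\delta_t=n_t-n(w)$ satisfies $|\dot\delta_t|\le C(q+|\delta_t|)$, and hence $\delta_t=O(q)$. It follows that

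$$\frac{d\pi_t}{d\pi^w}=e^{-Z^\top(P_t-P_\tau)Z/2}(1+O(g)),$$

and therefore

$$\dot n_t=\frac12\mathbb E\big[Z|P_tZ|^2e^{-Z^\top(P_t-P_\tau)Z/2}\big]+O(gq).$$

For this summand, the right side of (8) is $tP_t\dot n_t$. Define

$$F_i(\zeta)=\frac12\int_0^\tau t\,(P_t)_{ii}\,|P_t\zeta|^2e^{-\zeta^\top(P_t-P_\tau)\zeta/2}dt,\qquad\Gamma_i(w)=\mathbb EF_i(Z).$$

Each $F_i$ is smooth, even, and comparable to $|\zeta|^2$ on bounded sets. Thus $A^{-1}\le\Gamma_i/g\le A$ for a constant $A\ge1$ independent of $\epsilon'$.

The error from Step 1 is $O(gq)$, so $T_2=m$ implies

$$\mathbb E[Z_iF_i(Z)]=O(gq).\tag{21}$$

Differentiation gives $\partial_i\Gamma_i=\mathbb E[Z_iF_i(Z)]-\mathbb E[\nabla F_i(Z)]\cdot\mathbb E[ZZ_i]$. The gradient $\nabla F_i$ is linear up to $O(|\zeta|^3)$ and $\mathbb EZ=0$, so $\mathbb E\nabla F_i(Z)=O(q)$. Consequently,

$$|\partial_i(1/\Gamma_i)|\le Cq/g.\tag{22}$$

**Step 4: $q/g\to0$ as $g\to0$ in $\mathcal C$.** Take $w^j\in\mathcal C$ with $g(w^j)\to0$, which forces $|w^j|\to\infty$. Reweight the law of $Z$ by $|Z|^2/g$. Along a subsequence, these probability measures converge weakly to a compactly supported measure $\nu$.

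Fix $z\in\mathbb R^d$. Replacing $w^j$ by $w^j+z$ multiplies the posterior by $e^{z\cdot Z}(1+O(g))$. The mean moves by $O(g)$, and $g$ changes by a bounded factor. So (21) at $w^j+z$ gives $\mathbb E[Z_iF_i(Z)e^{z\cdot Z}]=O(g^2)$ at $w^j$. Dividing by $g$ and taking the limit yields

$$\int\zeta_iF_i(\zeta)|\zeta|^{-2}e^{z\cdot\zeta}\,\nu(d\zeta)=0\qquad\text{for all }z\text{ and }i.$$

The integrand extends continuously by zero at the origin. Uniqueness of Laplace transforms forces $\nu$ to be concentrated at the origin. Hence $q/g\to\int|\zeta|\,d\nu=0$.

**Step 5: the spread cannot decay this slowly.** By (22) and Step 4, for every $\theta>0$ there is $M_\theta$ such that $|\partial_i(1/\Gamma_i)|\le\theta$ wherever $1/\Gamma_i\ge M_\theta$ in $\mathcal C$. For a segment $[w,w']\subset\mathcal C$ parallel to a coordinate axis, this gives

$$\frac1{g(w')}\le\frac{A^2}{g(w)}+AM_\theta+A\theta|w'-w|.\tag{23}$$

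Take $N=2A^{2d}$, $\epsilon'=\epsilon/(4N)$, and $\mathcal B=\prod_{i=1}^d[(\epsilon/2)^i,2(\epsilon/2)^i]$. Join $w\in N^j\mathcal B$ to $Nw$ by increasing the coordinates in the order $1,\dots,d$. This path stays in $\mathcal C$.

Put $\Lambda_j=N^{-j}\sup_{N^j\mathcal B}(1/g)$. Applying (23) $d$ times, with $\theta$ arbitrarily small, gives $\Lambda_{j+1}\le\Lambda_j/2+o(1)$. Hence $\Lambda_j\to0$.

However, $g=\operatorname{div}n$ and $n$ is bounded. The divergence theorem gives $\int_{R\mathcal B}g\le CR^{d-1}$, so $\inf_{R\mathcal B}g\le C/R$. Thus $\Lambda_j\ge1/C$, a contradiction. □

*Proof of Theorem 1.* By Proposition 11, every exceptional $\tau$ lies in $\mathcal E(\mu)$. Theorem 2 excludes positive accumulation points, and Theorem 3 excludes all sufficiently small $\tau$. Each bounded interval therefore contains finitely many exceptional levels.

In case (a), the flow and the posterior mean act on the independent coordinate as they do for its scalar law. The scalar part of Theorem 2 then shows that $\mathcal E(\mu)$ is empty. In case (b), it is empty by Proposition 12 and the continuity of both maps. □
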